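# Sum-Leakage Capacity of Over-the-Air Federated Learning under Receive Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, the receive scaling factor has been designed by adding up the worst-case Rényi differential privacy (RDP) leakages of the devices. Each term of this sum has its own worst-case dataset, although all devices share one received signal. We ask how large the total leakage can be on a single dataset. We prove that, at every noise level, the total per round is at most a constant times the model dimension, however many devices and records there are. We call the best constant the sum-leakage capacity, and study it as a function of the per-record signal-to-noise ratio $\tau^2$, which is proportional to the receive scaling factor. For sampling rate $q$ and Rényi order $\alpha$, the capacity tends to $\alpha q/(2(1-q))$ as $\tau\to0$. As $\tau\to\infty$, it is $\Theta(\tau^2\log\tau)$ for $\alpha=1$, and it lies between constant multiples of $\tau^4$ and $\tau^4\log\tau$ for every $\alpha>1$. Thus, the worst-case leakage of one device grows linearly in the receive scaling factor, while that of a large network grows quadratically, up to a logarithm.

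## I. Introduction

In Federated Learning (FL) with over-the-air (OTA) aggregation, the devices transmit their minibatch gradients simultaneously, and the server observes a noisy sum. The receiver noise provides privacy, at a level set by the receive scaling factor. Moradi Kalarde et al. [1] choose this factor to minimize the sum of the Rényi differential privacy (RDP) leakages of the $M$ devices, subject to a convergence constraint.

At a fixed noise multiplier, their objective is proportional to $M$. Its $m$-th term is attained when one record of device $m$ has a maximal gradient and all other gradients vanish. When many gradients are large, the random inclusion of each record in its batch interferes with the detection of the others. This raises a question: *how much can all devices leak at once through the same $d$ channel uses?*

There are two difficulties. First, the interference is a weighted sum of Bernoulli variables with arbitrary weights. It can be far from Gaussian, and the server may be able to decode and cancel it. Second, RDP is sensitive to exponentially rare events, such as those on which the interference takes an extreme value.

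Our contributions are as follows:

- We define the sum-leakage capacity as the largest total leakage per channel use, over all datasets of all sizes. We prove that it is finite at every noise level. The upper bounds also hold with $d$ replaced by an effective dimension of the gradients.

- At high signal-to-noise ratio (SNR) $\tau^2$, we determine the order of the capacity exactly for $\alpha=1$, and up to one logarithm for $\alpha>1$. In the latter case, as many as $\Omega(d\tau^2)$ devices, and at most $\mathcal O(d\tau^2\log\tau)$, can simultaneously come close to the worst case.

- At low SNR, we determine the total leakage of every dataset up to a relative error $\mathcal O(\tau)$, uniformly in the dimension and the number of records.

- We deduce bounds on the realized privacy losses over an entire training run.

## II. Related Work

The use of receiver noise for privacy is studied in [1], [2]. In [3], the leakage of a device decreases with $M$ because every device injects artificial noise. These works bound a worst case separately for each device, as does the standard analysis of the sampled Gaussian mechanism [4], [5]. We add no noise and evaluate all devices on the same dataset.

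Our leakage measure is the per-instance privacy of Wang [6], who relates it to leverage scores in regression; see also [7]. The work closest to ours is that of Thudi et al. [8], who analyze private stochastic gradient descent per instance. For summed gradients, their per-round bound depends on the data only through the norm of the target gradient. Its total is therefore linear in the number $N$ of records when all gradients have the maximal norm. Our bounds do not depend on $N$.

Masking by other gradients is quantified in [9] for membership inference and in [10] for mutual information. Both works treat the other data as random and use central limit arguments. Here, the data are arbitrary and known to the server, and only the batches are hidden. The capacity of the Gaussian channel bounds the total information about the batch indicators by $\frac d2\log(1+N\tau^2/d)$. This classical bound diverges with $N$ and does not control Rényi divergences.

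Our proofs adapt several known ideas. These are the submodularity of the entropy of sums [11], counting exceptional elements by random sampling [12], the extraction of Bernoulli parts [13], tail recursions from bounded size-bias couplings [14], and random coin-weighing designs [15].

## III. Preliminaries

### A. FL System

There are $M$ devices, and device $m$ holds a dataset $\mathcal D_m$. We index all records by $i\in[N]$. In round $t$, the server broadcasts a model $\mathbf w_t\in\mathbb R^d$, at which record $i$ has gradient $\mathbf g_{i,t}$. Our only assumption on the data is $\|\mathbf g_{i,t}\|\le G$.

### B. Differential Privacy

For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^{\alpha}\Big],$$
and $D_1$ is the Kullback–Leibler divergence. Logarithms are natural. The divergence is nondecreasing in $\alpha$ and satisfies the data processing inequality. We also use Pinsker's inequality $D_1\ge2\,\mathrm{TV}^2$ and the variational inequality
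$$D_1(Q\|P)\ge\mathbb E_QF-\log\mathbb E_Pe^F.\tag{1}$$

The worst-case RDP leakage of the sampled Gaussian mechanism with sampling rate $q$ and noise multiplier $\sigma$ is [5]
$$\rho_\alpha(q,\sigma)=D_\alpha\big((1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big)\le\frac{\alpha}{2\sigma^2}.$$

## IV. System Model and Problem Formulation

### A. FedSGD with OTA Aggregation

We use the model of [1], with a common sampling rate $q\in(0,1)$. Each record joins its device's batch independently with probability $q$. Let $b_i$ be the indicator of this event, and let $B_m$ be the expected batch size. With receive scaling factor $\eta_t$ and receiver noise power $\sigma_n^2$, the server observes
$$\frac1M\sum_{m=1}^M\frac1{B_m}\sum_{i\in\mathcal D_m}b_i\mathbf g_{i,t}+\mathcal N\Big(0,\frac{\sigma_n^2}{2\eta_t}\mathbb I\Big).$$
We fix the round and divide by the noise standard deviation. The observation becomes
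$$Y=Z+\sum_{i=1}^Nb_ix_i,\qquad Z\sim\mathcal N(0,\mathbb I),\qquad\|x_i\|\le\tau,\tag{2}$$
where the per-record SNR is
$$\tau^2=\frac{2\eta_tG^2}{\sigma_n^2M^2\min_mB_m^2}.$$
Thus, $1/\tau$ is the smallest noise multiplier among the devices. Under channel inversion, holding $\tau$ fixed as devices join corresponds to holding each transmit weight fixed.

### B. RDP Leakage on a Fixed Dataset

Let $P$ be the law of $Y$. Let $P_{-i}$ be the law of $W_i=Y-b_ix_i$, which is the observation when record $i$ is removed. The leakage of record $i$, in the two directions, is
$$\varepsilon_i=D_\alpha(P\|P_{-i}),\qquad\bar\varepsilon_i=D_\alpha(P_{-i}\|P).$$
By data processing,
$$\varepsilon_i\le\rho_\alpha(q,1/\tau)\le\alpha\tau^2/2.\tag{3}$$

### C. Problem Formulation

**Definition 1 (Sum-leakage capacity).** For $\alpha\ge1$, let
$$\mathcal C_\alpha(q,\tau)=\sup\frac1d\sum_{i=1}^N\varepsilon_i,$$
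where the supremum is over all $d$, all $N$, and all $x_1,\dots,x_N\in\mathbb R^d$ of norm at most $\tau$. Define $\bar{\mathcal C}_\alpha(q,\tau)$ in the same way from $\bar\varepsilon_i$.

**Remark 1.** The single-dataset version of the per-round objective in [1] is $\sum_m\max_{i\in\mathcal D_m}\varepsilon_i$. It is at most $\sum_i\varepsilon_i$, with equality when each device has one nonzero gradient. Hence, devices and records lead to the same capacity.

We use the following notation. Let $v=q(1-q)$. For $i\in S\subseteq[N]$, let
$$Y_S=Z+\sum_{j\in S}b_jx_j,\qquad\Sigma_S=\mathbb I+v\sum_{j\in S}x_jx_j^\top,\qquad s_i(S)=x_i^\top\Sigma_S^{-1}x_i.$$
The *effective dimension* of the dataset is $k=\operatorname{tr}(\mathbb I-\Sigma_{[N]}^{-1})\le d$. Since $\mathbb I\preceq\Sigma_S\preceq\Sigma_{[N]}$,
$$s_i(S)\le\tau^2,\qquad v\sum_{i\in S}s_i(S)=\operatorname{tr}(\mathbb I-\Sigma_S^{-1})\le k.\tag{4}$$

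## V. Total Information about the Batches

In this section, we bound the sum of the mutual informations $I_i=I(b_i;Y)$ independently of $N$. With $h$ denoting differential entropy, let
$$I_i(S)=I(b_i;Y_S)=h(Y_S)-h(Y_{S\setminus i}).$$
Data processing gives $I_i(S)\ge I_i$. We will twice use the following rearrangement of $\log(1+y)\le y$:
$$\log(1+y)\le\frac y{1+y}\big(1+\log(1+y)\big),\qquad y\ge0.\tag{5}$$

### A. Upper Bound on Entropy Deficit

**Lemma 1 (Information lower bound).** For $i\in S$ and $s=s_i(S)$,
$$I_i(S)\ge\tfrac12vs\,(1-\tau\sqrt s).$$

*Proof.* We may assume $\gamma=\tau\sqrt s\le1$. Let $\theta=\Sigma_S^{-1}x_i$ and $X=\theta^\top(Y_S-\mathbb EY_S)$. Since $\|\theta\|^2\le\theta^\top\Sigma_S\theta=s$, we have $|\theta^\top x_j|\le\gamma$ for all $j$. For $|u|\le\gamma$,
$$\mathbb Ee^{u(b_j-q)}\le1+v(e^{|u|}-1-|u|)\le e^{vu^2(1+\gamma)/2}.$$
Hence, $\log\mathbb Ee^{tX}\le t^2s(1+\gamma)/2$ for $|t|\le1$.

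Also, $\mathbb E[X\mid b_i=b]=(b-q)s$. By (1) with $F=(b-q)X$, the divergence of the law of $Y_S$ given $b_i=b$ from its unconditional law is at least $(b-q)^2s(1-\gamma)/2$. Averaging over $b$ completes the proof. ∎

Define the entropy deficit $\Delta(S)=\frac12\log\det(2\pi e\Sigma_S)-h(Y_S)$. It is nonnegative, since $\Sigma_S$ is the covariance of $Y_S$.

**Lemma 2 (Entropy deficit bound).** For every $S$, we have $\Delta(S)\le\omega k$, where $\omega=2\tau^2$ if $\tau\le1$, and $\omega=\frac52+2\log\tau$ if $\tau>1$.

*Proof.* Let $u=\min\{\tau,1/\tau\}$. Repeatedly delete from $S$ a record with the smallest current value $s=s_i(S)$, as long as $s\le u^2$. One deletion lowers the deficit by
$$-\tfrac12\log(1-vs)-I_i(S)\overset{(a)}\le\tfrac12v^2s^2+\tfrac12\tau vs^{3/2}\overset{(b)}\le\tfrac58\tau vs^{3/2},$$
where (a) uses Lemma 1 and $vs\le\frac14$, and (b) uses $v\sqrt s\le\tau/4$. When $n$ records remain, (4) gives $s\le k/(vn)$. The total decrease is therefore at most
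$$\tfrac58\tau\sum_{n\ge1}v\min\Big\{u^2,\frac k{vn}\Big\}^{3/2}\le\tfrac58\tau\int_0^\infty\min\Big\{u^2,\frac ky\Big\}^{3/2}dy=\tfrac{15}8\tau uk.\tag{6}$$
If $\tau\le1$, every record is deleted, and $\Delta(\emptyset)=0$ gives the claim.

If $\tau>1$, the process stops at a set $S^\circ$ in which every $s_i(S^\circ)$ exceeds $\tau^{-2}$. By (4), $v|S^\circ|\le k\tau^2$. The eigenvalues $1+\lambda_j$ of $\Sigma_{S^\circ}$ thus satisfy $\sum_j\lambda_j\le k\tau^4$ and $\sum_j\lambda_j/(1+\lambda_j)\le k$. It follows that
$$\Delta(S^\circ)\overset{(a)}\le\frac12\sum_j\log(1+\lambda_j)\overset{(b)}\le\frac12\sum_j\Big(\frac{4\lambda_j\log\tau}{1+\lambda_j}+\frac{\lambda_j}{\tau^4}\Big)\le k\Big(2\log\tau+\frac12\Big),$$
where (a) uses $h(Y_{S^\circ})\ge h(Z)$, and (b) uses (5) and $1+\log(1+\lambda)\le4\log\tau+(1+\lambda)/\tau^4$. Adding (6) completes the proof. ∎

### B. Upper Bound on Total Information

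**Proposition 1 (Total information bound).** For every dataset,
$$\sum_iI_i\le\begin{cases}\frac k2(1+9\tau),&\tau\le1,\\[2pt]6k\log(e\tau),&\tau\ge1.\end{cases}$$

*Proof.* Let $S_p$ contain each record independently with probability $p$, and let $\Gamma(p)=\mathbb E\log\det\Sigma_{S_p}$. Entropies below are computed for each fixed $S_p$ and then averaged. We have
$$(1-p)\sum_iI_i\overset{(a)}\le\mathbb E\big[h(Y)-h(Y_{S_p})\big]\overset{(b)}\le\tfrac12\big(\Gamma(1)-\Gamma(p)\big)+\omega k.$$
Here, (a) follows by restoring the missing records one at a time, since restoring $i$ adds at least $I_i$ to the entropy. Step (b) uses $\Delta([N])\ge0$ and Lemma 2.

For $i\in S_p$, put $y_i=vx_i^\top\Sigma_{S_p\setminus i}^{-1}x_i\le\tau^2/4$, so that $y_i/(1+y_i)=vs_i(S_p)$. Differentiating in the $N$ inclusion probabilities, and applying (5) and (4), gives
$$p\,\Gamma'(p)=\mathbb E\sum_{i\in S_p}\log(1+y_i)\le c_\tau k,\qquad c_\tau=1+\log(1+\tau^2/4).$$
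Consequently,
$$\sum_iI_i\le\frac k{1-p}\Big(\frac{c_\tau}2\log\frac1p+\omega\Big).$$
For $\tau\le1$, the choice $p=1-\tau/2$ gives at most $\frac k2(1+\frac\tau4)(1+\frac\tau2)+4\tau k\le\frac k2(1+9\tau)$. For $\tau>1$, the choice $p=\frac12$ and the bound $c_\tau\le\frac54+2\log\tau$ give at most $6k\log(e\tau)$. ∎

## VI. Theoretical Leakage Analysis

We now pass from mutual information to RDP. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $q$.

### A. Tails of the Privacy Loss

Fix a record $i$, and write $x=x_i$ and $W=W_i$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $W$ and $W+x$, and let $f$ be the density of $W$. Their log-likelihood ratio is $\ell(y)=\log f(y-x)-\log f(y)$. With $L=e^\ell$ and $R(u)=1-q+qu$, we have $dP/dP_{-i}=R(L)$.

For a positive weight $\mu$, define
$$\Phi_\mu(L)=\int_1^L(L-u)\mu(u)\,du\ge0,\qquad J[\mu]=\mathbb E_0\Phi_\mu(L).$$
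We use the weights $\mu_0(u)=1/(uR(u))$, $\mu_1=R^{\alpha-2}$ and $\mu_2=R^{-\alpha-1}$. Note that $I_i=\mathbb E_0[qL\log L-R(L)\log R(L)]$ and $\mathbb E_0L=1$. Taylor's formula at $L=1$ therefore gives
$$I_i=vJ[\mu_0],\qquad\varepsilon_i=\psi\big(\alpha q^2J[\mu_1]\big),\qquad\bar\varepsilon_i=\psi\big(\alpha q^2J[\mu_2]\big),\tag{7}$$
where $\psi(y)=\frac{\log(1+(\alpha-1)y)}{\alpha-1}\le y$, and $\psi(y)=y$ when $\alpha=1$.

**Lemma 3 (Tail recursion).** For $t\ge0$ and $j\in\{0,1\}$,
$$\mathbb P_j(\ell>t+\tau^2)\le e^{-t}\,\mathbb P_j(\ell>t),\qquad\mathbb P_0(\ell<-t-\tau^2)\le e^{-t}\,\mathbb P_0(\ell<-t).$$

*Proof.* Since $f$ is a mixture of Gaussians with identity covariance, $\log f(y)+\|y\|^2/2$ is a log-sum-exp of affine functions, and hence convex. Its second difference along $x$ is nonnegative, which reads $\ell(y+x)\le\ell(y)+\|x\|^2$. Therefore,
$$e^t\,\mathbb P_0(\ell>t+\tau^2)\le\mathbb P_1(\ell>t+\tau^2)\overset{(a)}\le\mathbb P_0(\ell>t)\le e^{-t}\,\mathbb P_1(\ell>t),$$
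$$\mathbb P_0(\ell<-t-\tau^2)\overset{(a)}\le\mathbb P_1(\ell<-t)\le e^{-t}\,\mathbb P_0(\ell<-t).$$
The steps (a) use $\ell(W+x)\le\ell(W)+\tau^2$, and the others use $d\mathbb P_1=e^\ell\,d\mathbb P_0$. ∎

### B. Upper Bound on Number of Exposed Records

Let $\beta_i=\mathbb P_0(\ell>2)$ for record $i$. For $\alpha>1$, an event of probability $e^{-c\tau^2}$ can dominate the leakage, so we need $\beta_i$ to be exponentially small. We obtain this by splitting the records into groups that each mask record $i$.

**Lemma 4 (Exposed record count).** Let $\tau\ge1$, and let $r\ge1$ be an integer. At most $12rv^{-1}k\log(e\tau\sqrt r)$ records have $\beta_i>e^{-r/18}$.

*Proof.* Assign the records independently and uniformly to groups $S_1,\dots,S_r$. Write $Z=\sum_aZ_a$ with independent $Z_a\sim\mathcal N(0,\mathbb I/r)$. For each assignment, define
$$W_{i,a}=Z_a+\sum_{j\in S_a\setminus i}b_jx_j,\qquad V_{i,a}=\mathrm{TV}(W_{i,a},\,W_{i,a}+x_i).$$

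The vector $\sqrt r\,(Z_1+\sum_{j\in S_1}b_jx_j)$ has the form (2), with norm bound $\tau\sqrt r$. Its covariance matrix averages to $\Sigma_{[N]}$ over the assignments. Since the trace of the inverse is convex, its effective dimension $k_1$ satisfies $\mathbb Ek_1\le k$. By Pinsker's inequality, its mutual information with $b_i$ is at least $2vV_{i,1}^2$ for $i\in S_1$. Proposition 1 gives
$$2v\sum_{i\in S_1}V_{i,1}^2\le6k_1\log(e\tau\sqrt r).$$
The quantity $V_{i,1}$ does not depend on the group of $i$. Taking expectations, we obtain
$$\sum_i\mathbb EV_{i,1}^2\le3rv^{-1}k\log(e\tau\sqrt r).$$
Thus, all but the stated number of records have $\mathbb EV_{i,1}^2\le\frac14$.

Fix such a record. By symmetry of the groups, some assignment satisfies $\sum_a(1-V_{i,a})\ge r/2$, and we fix this assignment. Let $f_a$ be the density of $W_{i,a}$. The function $g_a(y)=\min\{f_a(y),f_a(y+x)\}$ has integral $1-V_{i,a}$, and
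$$\tfrac12g_a(y)+\tfrac12g_a(y-x)\le f_a(y).$$
Hence, $W_{i,a}$ has the law of $U_a+\xi_a\chi_ax$ for some random vector $U_a$, where $\xi_a\sim\mathrm{Bernoulli}(1-V_{i,a})$ and $\chi_a$ is a fair bit independent of $(U_a,\xi_a)$.

Summing over the independent groups represents $W$ as $U+Kx$. Given $U$ and $n=\sum_a\xi_a$, the variable $K$ is $\mathrm{Binomial}(n,\frac12)$. Since $\binom nj\le3\binom n{j+1}$ for $j<3n/4$, every event $A$ satisfies
$$\mathbb P_1(A)-3\,\mathbb P_0(A)\le\Pr\big(K\ge\tfrac34n\big)\overset{(a)}\le\mathbb Ee^{-n/8}\overset{(b)}\le e^{-(1-e^{-1/8})r/2}\le e^{-r/18},$$
where (a) is Hoeffding's inequality, and (b) uses the independence of the $\xi_a$ and $\mathbb En\ge r/2$. For $A=\{\ell>2\}$, the left-hand side is at least $(e^2-3)\beta_i\ge\beta_i$. ∎

### C. Upper Bound on Total Leakage

**Theorem 1 (Total leakage bound).** For $\tau\ge2$ and every dataset,
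$$\sum_i\varepsilon_i\le\begin{cases}Ck\,\tau^2\log\tau,&\alpha=1,\\Ck\,\tau^4\log\tau,&\alpha>1,\end{cases}\qquad\qquad\sum_i\bar\varepsilon_i\le Ck\log\tau.$$

*Proof.* We have $\mu_2/\mu_0=uR^{-\alpha}\le q^{-1}(1-q)^{1-\alpha}$. By (7), $\bar\varepsilon_i\le CI_i$, and Proposition 1 gives the last bound.

For $u\le e^2$, we have $\mu_1/\mu_0=uR^{\alpha-1}\le e^{2\alpha}$. Thus,
$$\varepsilon_i\le CI_i+\alpha q^2\,\mathbb E_0\big[\Phi_{\mu_1}(L);\,\ell>2\big].\tag{8}$$

Let $\alpha=1$. For $L\ge1$, we have $q^2\Phi_{\mu_1}=R\log R-R+1\le L\log L$. By Lemma 3, the last term of (8) is at most
$$\mathbb E_1[\ell;\,\ell>2]\le\sum_{j\ge0}\big(2+(j+1)\tau^2\big)e^{-2j}\,\mathbb P_1(\ell>2)\le C\tau^2\,\mathbb P_1(\ell>2).$$
The ratio $\Phi_{\mu_0}(L)/L$ increases for $L\ge1$, so $I_i\ge c\,\mathbb P_1(\ell>2)$. Hence, $\varepsilon_i\le C\tau^2I_i$, and Proposition 1 applies.

Let $\alpha>1$. For $L\ge1$, we have $\alpha(\alpha-1)q^2\Phi_{\mu_1}=R^\alpha-1-\alpha(R-1)\le L^\alpha$. Lemma 3 gives $\mathbb P_0(\ell>2+j\tau^2)\le\beta_ie^{-\tau^2j(j-1)/2}$, so
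$$\mathbb E_0[L^\alpha;\,\ell>2]\le\beta_i\sum_{j\ge0}e^{2\alpha+\tau^2(\alpha(j+1)-j(j-1)/2)}\le e^{C_0\tau^2}\beta_i,\tag{9}$$
where $C_0\ge1$ depends only on $\alpha$.

Let $j_0=\lceil C_0\tau^2\rceil$, and let $n_j$ be the number of records with $\beta_i>e^{-j}$. Lemma 4 with $r=18j$ gives $n_j\le Ckj\log(\tau j)$. We apply (3) to the records counted by $n_{j_0}$, and (8) and (9) to the others:
$$\sum_i\varepsilon_i\le\frac{\alpha\tau^2}2n_{j_0}+C\sum_iI_i+C\sum_{j\ge j_0}e^{j_0-j}n_{j+1}.$$
The three terms are at most $Ck\tau^4\log\tau$, $Ck\log\tau$ and $Ck\tau^2\log\tau$, respectively. ∎

### D. Lower Bound on Total Leakage

**Theorem 2 (Simultaneous leakage).** The following hold for all sufficiently large $\tau$.

1. Let $\alpha>1$ and $\theta\in(0,1)$. In every dimension $d$, there is a dataset of at least $c\,\theta d\tau^2$ records, each with $\varepsilon_i\ge(1-\theta)\alpha\tau^2/2$.
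2. Let $\alpha\ge1$. In dimension $d=\lfloor\tau^2\rfloor$, there is a dataset of at least $c\,d\log\tau$ records, each with $\varepsilon_i\ge c\tau^2$ and $\bar\varepsilon_i\ge c$.

*Proof.* For the first part, take $n$ copies of $\tau$ times each coordinate vector. The coordinates of $Y$ are independent, so it suffices to consider $d=1$. Let $\varphi$ be the standard normal density. At the point $(n-1)\tau+u$ with $u\ge0$, the density of $P$ is at least $q^n\varphi(u-\tau)$, and that of $P_{-i}$ is at most $\varphi(u)$. Hence,
$$e^{(\alpha-1)\varepsilon_i}\ge q^{\alpha n}\int_0^\infty\varphi(u-\tau)^\alpha\varphi(u)^{1-\alpha}du\ge\tfrac12q^{\alpha n}e^{\alpha(\alpha-1)\tau^2/2}.\tag{10}$$
The choice $n=\lfloor\theta(\alpha-1)\tau^2/(4\log\frac1q)\rfloor$ proves the claim.

For the second part, let $N=\lfloor\frac18d\log d\rfloor$, and let the $x_i$ be the columns of a $d\times N$ matrix $X$ of independent fair signs. If $z\in\{0,\pm1\}^N$ has $j\ge1$ nonzero entries, then $\mathbb Ee^{-\|Xz\|^2/8}=m_j^d$, where $m_j=\mathbb Ee^{-H_j^2/8}$ and $H_j$ is a sum of $j$ fair signs.

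Since $\Pr(H_j=0)\le\frac12$, we have $m_j\le m_*=(1+e^{-1/8})/2<1$. Since every atom of $H_j$ has mass at most $j^{-1/2}$, we also have $m_j\le7j^{-1/2}$. Splitting the sum at $j=\sqrt d$ gives, for large $d$,
$$\mathbb E\sum_{z\ne0}e^{-\|Xz\|^2/8}\le(2N+1)^{\sqrt d}m_*^d+3^N(7d^{-1/4})^d\le e^{-cd}.$$
Fix a matrix for which the sum is at most $e^{-cd}$.

By the union bound, the minimum-distance decoder $\hat b(Y)$ fails with probability at most $e^{-cd}$, for every value of $b$. The event $\{\hat b_i=1\}$ thus has probability at least $q/2$ under $P$, and at most $e^{-cd}$ under $P_{-i}$. For $\alpha=1$, data processing gives $\varepsilon_i\ge qcd/2-\log2$, and Pinsker's inequality gives $\bar\varepsilon_i\ge q^2/8$. Monotonicity in $\alpha$ completes the proof. ∎

### E. Total Leakage at Low SNR

**Theorem 3 (Low-SNR total leakage).** Let $\alpha\ge1$, and suppose that $\kappa=(1+\alpha q)\tau+\alpha\tau^2\le1$. For every dataset,
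$$\sum_i\varepsilon_i=\big(1+\mathcal O(\kappa)\big)\frac{\alpha q}{2(1-q)}\,k,$$
with an absolute implied constant. The same holds for $\sum_i\bar\varepsilon_i$.

*Proof.* See Appendix A. ∎

### F. Discussion on Bounds

We first collect the consequences for the capacity, and then consider a full training run.

**Corollary 1.** Fix $\alpha\ge1$ and $q\in(0,1)$. Both capacities are finite for every $\tau$, and both tend to $\frac{\alpha q}{2(1-q)}$ as $\tau\to0$. As $\tau\to\infty$,
$$\bar{\mathcal C}_\alpha=\Theta(\log\tau),\qquad\mathcal C_1=\Theta(\tau^2\log\tau),\qquad c\tau^4\le\mathcal C_\alpha\le C\tau^4\log\tau\quad(\alpha>1).$$
For $\alpha>1$ and fixed $\theta\in(0,1)$, the largest number of devices that can simultaneously leak at least $(1-\theta)\rho_\alpha(q,1/\tau)$ is $\Omega(d\tau^2)$ and $\mathcal O(d\tau^2\log\tau)$.

*Proof.* The capacities are nondecreasing in $\tau$, so Theorem 1 gives finiteness. The limit follows from Theorem 3, since many copies of each scaled coordinate vector bring $k/d$ arbitrarily close to one. The remaining claims follow from Theorems 1 and 2 and Remark 1. For the last one, note that (3) and (10) with $n=1$ give $\rho_\alpha(q,1/\tau)=\alpha\tau^2/2-\mathcal O(1)$. ∎

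**Remark 2.** Suppose that one models $Y$ as a Gaussian with fixed covariance $\Sigma_{[N]}$, whose mean record $i$ shifts by $qx_i$. This model predicts the total $\frac{\alpha qk}{2(1-q)}$ at every SNR. Theorem 3 confirms the prediction at low SNR. Theorem 2 shows that at high SNR it can be too small by a factor of order $\tau^4$.

Now fix data-independent scaling factors for $T$ rounds, such as those produced by the algorithm of [1] on a given channel sequence. Let $\tau_t^2$ be the SNR in round $t$. The models $\mathbf w_t$ may depend arbitrarily on earlier observations. Let $\Lambda_i$ be the realized privacy loss of record $i$, that is, the log-likelihood ratio of all $T$ observations with and without that record. Probabilities refer to training on the full dataset.

**Corollary 2.** For $\epsilon>0$, the expected number of records with $|\Lambda_i|\ge\epsilon$ is at most
$$\frac{d\sum_t\mathcal C_1(q,\tau_t)}{\epsilon-1+e^{-\epsilon}}.$$
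Moreover, for $\alpha>1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\frac1N\sum_i\max\{\Lambda_i,0\}\le\frac dN\sum_t\mathcal C_\alpha(q,\tau_t)+\frac{\log(1+1/\delta)}{\alpha-1}.$$

*Proof.* Given the past, round $t$ has the form (2). Its conditional leakages $\varepsilon_{i,t}$ therefore satisfy $\sum_i\varepsilon_{i,t}\le d\,\mathcal C_\alpha(q,\tau_t)$ on every trajectory.

For $\alpha=1$, the chain rule gives $\sum_i\mathbb E\Lambda_i\le d\sum_t\mathcal C_1(q,\tau_t)$. Since $\mathbb Ee^{-\Lambda_i}=1$,
$$\mathbb E\Lambda_i=\mathbb E[\Lambda_i-1+e^{-\Lambda_i}]\ge(\epsilon-1+e^{-\epsilon})\Pr(|\Lambda_i|\ge\epsilon),$$
which proves the first claim.

For $\alpha>1$, let $E_i=(\alpha-1)(\Lambda_i-\sum_t\varepsilon_{i,t})$. Conditioning round by round gives $\mathbb Ee^{E_i}=1$. By Markov's inequality, $\frac1N\sum_ie^{E_i}\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives $\frac1N\sum_i\max\{E_i,0\}\le\log(1+1/\delta)$, which proves the second claim. ∎

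At low SNR, the first bound is proportional to $d$ times the number of epochs $qT$, whatever the size of the network.

**Remark 3.** These results concern the records present in the dataset, taken together. They do not lower the worst-case guarantee of any single record. They improve on the sum of the individual bounds (3) when $N$ is large relative to $k$. We have not optimized the high-SNR constants.

## VII. Conclusion

We have shown that the total RDP leakage of one OTA round is limited by the dimension of the gradients, at every noise level and for any number of devices. We found the exact limit of the sum-leakage capacity at low SNR, and its exact order at high SNR for $\alpha=1$ and for the reverse divergences. For $\alpha>1$, the capacity is quadratic in the receive scaling factor, up to a factor $\log\tau$. Whether this factor is necessary remains open.

## Appendix A: Proof of Theorem 3

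We use the notation of Section VI-A. In this appendix, $C$ denotes absolute constants. Note that $\kappa\le1$ implies $\tau\le1$. Let $U=|\ell|/\tau$ and $g(u)=4u+u^2/8$.

### A. Preliminary Lemmas

**Lemma 5.** If $\tau\le1$, then $\mathbb E_0[U^2e^{g(U)}]\le C\,\mathbb E_0\min\{U^2,1\}$.

*Proof.* Let $F(t)=\mathbb P_0(|\ell|>t)$ and $a(t)=t(t-\tau^2)/(2\tau^2)$. We have $a(t+\tau^2)=a(t)+t$. By Lemma 3, $F(t)e^{a(t)}$ does not increase when $t\ge0$ is replaced by $t+\tau^2$. On $[\tau,\tau+\tau^2]$, this product is at most $eF(\tau)$. Hence,
$$\mathbb P_0(U>u)\le e^{1+u/2-u^2/2}\,\mathbb P_0(U>1),\qquad u\ge1.$$
Integrating this tail gives $\mathbb E_0[U^2e^{g(U)};U>1]\le C\,\mathbb P_0(U>1)$. On $\{U\le1\}$, the integrand is at most $e^5U^2$. ∎

**Lemma 6.** If $\kappa\le1$ and $\mu\in\{\mu_1,\mu_2\}$, then $|J[\mu]-J[\mu_0]|\le C\kappa J[\mu_0]$ and $J[\mu]\le C\tau^2$.

*Proof.* We may assume $m=\mathbb E_0\ell^2>0$. Let $\mu$ be any of the three weights. A change of variable gives
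$$\Phi_\mu(e^t)=\int_0^t(e^t-e^s)\,e^s\mu(e^s)\,ds.$$
For $s$ between $0$ and $t$, we have $e^t-e^s=(t-s)e^\xi$ with $|\xi|\le|t|$. Also, $|\log R(e^s)|\le|s|$, while Jensen's inequality and Hoeffding's lemma give $qs\le\log R(e^s)\le qs+s^2/8$. Thus, $|\log\mu(e^s)|\le2|t|+\alpha(q|t|+t^2/8)$. It follows that
$$\Phi_\mu(e^t)=\tfrac12t^2e^\zeta,\qquad|\zeta|\le(4+\alpha q)|t|+\alpha t^2/8\le\kappa\,g(|t|/\tau).$$

By convexity, $|e^\zeta-1|\le\kappa e^{g(|t|/\tau)}$. Lemma 5 now gives $|J[\mu]-m/2|\le C\kappa m$ and $J[\mu]\le C\tau^2$. Finally,
$$J[\mu_0]\ge\frac{\tau^2}2\,\mathbb E_0[U^2e^{-g(U)}]\overset{(a)}\ge\frac{\tau^2(\mathbb E_0U^2)^2}{2\,\mathbb E_0[U^2e^{g(U)}]}\overset{(b)}\ge\frac mC,$$
where (a) is the Cauchy–Schwarz inequality and (b) is Lemma 5. Combining these estimates completes the proof. ∎

### B. Proof of Theorem 3

*Proof.* Let $y=\alpha q^2J[\mu_1]$. By Lemma 6,
$$0\le y-\psi(y)\le\tfrac12(\alpha-1)y^2\le C(\alpha q\tau)^2y\le C\kappa y.$$
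Together with (7) and the first part of Lemma 6, this gives
$$\Big|\varepsilon_i-\frac{\alpha q}{1-q}I_i\Big|\le C\kappa\,\frac{\alpha q}{1-q}I_i.\tag{11}$$
The same argument with $\mu_2$ gives (11) for $\bar\varepsilon_i$. By Lemma 1, (4) and Proposition 1,
$$(1-\tau^2)\frac k2\le\sum_iI_i\le(1+9\tau)\frac k2.$$
Summing (11) over $i$ and using $\tau\le\kappa$ completes the proof. ∎
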